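# The Price of Exactness for Diffusion-Path Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis-adjusted diffusion path (MAD-Path) sampler of Chen, Liu and Yang preserves its target for every learned score, at a cost per proposal that grows linearly with the dimension $d$. We ask whether this cost comes from the integrator or from the guarantee itself. We show that the guarantee forces it. On a mixture of two well-conditioned Gaussians with known means, every algorithm with this guarantee needs $\Omega(d)$ evaluations of the density and score per mode crossing, even when the score is exact. An algorithm that trusts the score needs one. With a budget of $1\ll q\ll d$ evaluations and a fixed condition number $\kappa$, the best crossing probability is $\exp\{-(1+o(1))\sigma^2/8\}$, where $\sigma^2=d\log^2\kappa/(2q)$. When $\kappa\to1$ and $q\to\infty$ with $\sigma$ fixed, it converges to $2\Phi(-\sigma/2)$, and MAD-Path with one sign flip attains this limit. The $0.234$ rule is therefore optimal on these targets among all exact algorithms with a fixed budget. With many modes, the linear cost recurs for each effective sample, even if the sampler remembers all its evaluations.

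## 1 Introduction

A learned score allows a diffusion to travel between well-separated modes, but it may assign them the wrong weights. Chen, Liu and Yang (2026) remove this bias with MAD-Path. Their sampler noises the current state, denoises it with the learned score, and applies a Metropolis–Hastings test to the whole trajectory, in the manner of tempered transitions (Neal, 1996). The resulting chain preserves the target however poor the score is.

Their scaling analysis shows what this costs. On product targets with the exact score, a proposal needs a number of steps proportional to the dimension, and efficiency peaks at acceptance probability $0.234$. Hamiltonian Monte Carlo needs only order $d^{1/4}$ steps on product targets (Beskos et al., 2013). They explain the difference by the lower accuracy of the Euler–Maruyama scheme.

One might therefore expect a better integrator, or a better acceptance mechanism, to give exact mode jumps at sublinear cost. Without a correction, sublinear cost is possible in great generality: $\widetilde O(\sqrt d)$ evaluations of a sufficiently accurate score produce an approximate sample (F. Chen et al., 2026; Wang and Zhang, 2026). This leads to our question.

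> Among all algorithms that preserve the target for every score, how many evaluations does a jump between modes require when the score happens to be exact?

The answer is of order $d$, already for two Gaussians. The weight of a Gaussian mode is proportional to its height times the square root of a determinant. A chain that preserves the target must balance the flows between modes according to these weights, and it cannot take the weights from the score. Its decisions must therefore respond to a constant-factor change in a determinant. Each evaluation supplies one matrix–vector product, which carries information of order $1/d$ about such a change.

Our results are organized as follows.

- Section 2 defines exact samplers and the two-mode targets. The definition allows adaptive queries, random running times and non-reversible transitions.
- Section 3 bounds the crossing probability of every exact sampler. It is $O(q/d)$ with $q$ evaluations on average, and exponentially small in $d/q$ with at most $q$ evaluations. We determine the exponent, and prove the bound $2\Phi(-\sigma/2)$ in the critical regime.
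- Section 4 shows that MAD-Path has the optimal order at every fixed condition number. A reflected version attains the critical bound exactly, which yields the $0.234$ rule as an optimum over algorithms.
- Section 5 shows that the cost cannot in general be paid once and then amortized, and compares our results with earlier work. Section 6 lists what remains open.

## 2 Exact samplers and a two-mode target

### 2.1 The query model

An *input* is a pair $(\gamma,\hat s)$. Here $\gamma$ is a continuously differentiable unnormalized density with normalization $p$, and $(\hat s_t)_{t\ge0}$ is any measurable family of vector fields. The intended value of $\hat s_t$ is $s_t=\nabla\log p_t$, where $p_t$ is the Ornstein–Uhlenbeck (OU) marginal, that is, the law of
$$\sqrt\alpha\,X+\sqrt{1-\alpha}\,Z,\qquad \alpha=e^{-t},$$
for independent $X\sim p$ and $Z\sim\mathcal N(0,I)$. A *query* returns either $(\gamma(x),\nabla\gamma(x))$ or $\hat s_t(x)$, at a point and time of the algorithm's choice.

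A *sampler* receives a state $X_0$, makes an almost surely finite number $Q$ of queries, and returns a state $X_1$. Its decisions are measurable functions of $X_0$, a random seed and the earlier replies. All other computation is free.

**Definition 1 (Exact sampler).** A sampler is *exact* if, for every input, $X_0\sim p$ implies $X_1\sim p$. It is *$\varepsilon$-exact* if the law of $X_1$ is then within total variation distance $\varepsilon$ of $p$.

MAD-Path is exact with any integrator whose transition densities are used in its acceptance ratio. Hamiltonian Monte Carlo, tempered transitions and compositions of exact samplers are also exact. Our lower bounds use exactness only on the inputs that we construct.

### 2.2 Two Gaussians with opposed covariances

Let $d=2D$ be even, let $\lambda\in(0,1)$, and put $\kappa=(1+\lambda)/(1-\lambda)$. For an integer $r$, let $\mathcal S_r$ be the set of symmetric orthogonal $d\times d$ matrices with trace $2r$. Its *uniform* law is the one invariant under orthogonal conjugation.

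Write $x=(u,z)\in\mathbb R\times\mathbb R^d$. For $S\in\mathcal S_r$ and $c\in\{+1,-1\}$, define
$$\gamma_{c,\alpha}(x)=\exp\Big\{-\tfrac12\big(u-c\sqrt{\alpha d}\big)^2-\tfrac12z^\top(I+c\alpha\lambda S)^{-1}z\Big\}.$$
The input associated with $S$ is
$$\gamma=\gamma_{+,1}+\gamma_{-,1},\qquad \hat s_t=\nabla\log(\gamma_{+,\alpha}+\gamma_{-,\alpha}),\qquad \alpha=e^{-t}.\tag{1}$$
The sampler knows $d$, $\lambda$ and these formulas, but not $S$.

The target is a mixture of two Gaussians with condition number $\kappa$. Since $\det(I+c\lambda S)=(1-\lambda^2)^D\kappa^{cr}$, their weights satisfy
$$w_+/w_-=\kappa^r.\tag{2}$$
When $r=0$, the two determinants agree at every $\alpha$, so the weights are equal and **$\hat s_t$ is the exact score at all times**. We measure performance only on these inputs. When $r\ne0$, the field $\hat s_t$ is the score of the correct noised components mixed with incorrect weights. This is the only kind of error that the sampler must tolerate.

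Put $\beta=\alpha\lambda$. From $S^2=I$ we obtain
$$\nabla\log\gamma_{c,\alpha}=\bar s+c\,v,\qquad \hat s_t=\bar s+v\tanh\phi,\tag{3}$$
where
$$\bar s=-\Big(u,\frac{z}{1-\beta^2}\Big),\qquad v=\Big(\sqrt{\alpha d},\frac{\beta Sz}{1-\beta^2}\Big),\qquad \phi=\sqrt{\alpha d}\,u+\frac{\beta z^\top Sz}{2(1-\beta^2)}.$$
Every query can thus be answered from the single product $Sz$. A Hessian–vector product needs two such products and may be counted as two queries.

**Remark 1 (Trusting the score).** Conversely, one query reveals $Sz$. Evaluate $\hat s_0$ at $u=1+\|z\|^2/(1-\lambda^2)$, where $\phi>0$. The first coordinate gives $\tanh\phi$, and the others then give $Sz$. Since $(I+c\lambda S)^{1/2}$ is a known linear combination of $I$ and $S$, an algorithm that may assume $r=0$ draws an independent sample from $p$ with one query.

### 2.3 Crossing probability

Let $C$ be the component from which $X_0\sim p$ was drawn. After the transition, draw a label $C'$ that equals $c$ with probability $\gamma_{c,1}(X_1)/\gamma(X_1)$. For $S\in\mathcal S_0$, the *crossing probability* is
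$$a(S)=\mathbb P(C'\ne C).$$
For an exact sampler, it differs by at most $2\Phi(-\sqrt d)$ from the probability that $u$ changes sign, where $\Phi$ is the standard normal distribution function.

The crossing probability controls the spectral gap. The function $f(x)=\mathbb E[C\mid X_0=x]$ is centered, is bounded by one, and satisfies $\mathbb E f(X_0)f(X_1)=1-2a(S)$. For a reversible sampler, it follows that
$$\min\{\mathrm{Gap},1\}\le2a(S).\tag{4}$$

We write $\bar a$ and $\bar q$ for the averages of $a(S)$ and $\mathbb EQ$ over uniform $S\in\mathcal S_0$. The minimax crossing probability is
$$a^*(q)=\sup\ \inf_{S\in\mathcal S_0}a(S),$$
where the supremum is over exact samplers that never make more than $q$ queries.

## 3 Lower bounds for exact samplers

### 3.1 What a query reveals

We first compute the likelihood of $r$ under an arbitrary adaptive strategy. For $|r|<k$, define
$$\psi_k(r)=\log\frac{\Gamma(\frac{k+r}2)\Gamma(\frac{k-r}2)}{\Gamma(\frac k2)^2},\qquad \Psi_n(r)=\sum_{j=1}^n\psi_{D-j+1}(r).$$

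**Lemma 1 (Likelihood of the hidden trace).** *Let $S$ be uniform on $\mathcal S_r$. Consider a procedure that adaptively requests products with $S$, using an independent seed whose law does not depend on $r$. One can keep a record, with law $\mathbb P_r$ and filtration $(\mathcal F_n)$, such that $\mathcal F_0$ is generated by the seed and $\mathcal F_n$ determines the first $n$ products. For $n\le D-|r|$,*
$$\frac{d\mathbb P_r}{d\mathbb P_0}\Big|_{\mathcal F_n}=\exp\{rH_n-\Psi_n(r)\},\qquad H_n=\sum_{j=1}^nG_j.$$
*Here $G_j$ is $\mathcal F_j$-measurable. Under $\mathbb P_0$, it is symmetric, independent of $\mathcal F_{j-1}$, and has cumulant generating function $\psi_{D-j+1}$.*

*Proof.* If the procedure stops, continue it with dummy requests. Before request $j$, we maintain a known $S$-invariant subspace $V$ of dimension $2(j-1)$, on which $S$ is known and has trace zero. Given the record, the restriction of $S$ to $V^\perp$ is uniform, with eigenvalue multiplicities $k+r$ and $k-r$, where $k=D-j+1$. Initially $V=\{0\}$.

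Choose, by a fixed measurable rule, a unit vector $e\in V^\perp$ such that the requested vector lies in $V+\mathbb Re$. Add to the record
$$Se=\omega e+\sqrt{1-\omega^2}\,e',\qquad \omega=e^\top Se.$$
This answers the request. The variable $B=(1+\omega)/2$ is the squared length of the projection of $e$ onto a uniform subspace, so
$$B\sim\mathrm{Beta}\Big(\frac{k+r}2,\frac{k-r}2\Big).$$
By rotation invariance, $e'$ is independent of $B$ and uniform on the unit sphere of $(V+\mathbb Re)^\perp$, whatever $r$ is.

Since $S^2=I$, we also know $Se'=\sqrt{1-\omega^2}\,e-\omega e'$. The plane spanned by $e$ and $e'$ is therefore invariant, and $S$ has trace zero on it. Add this plane to $V$. Orthogonal transformations of the new complement fix the record, so the remaining block of $S$ is again conditionally uniform.

At each step, only the law of $B$ depends on $r$. Its density ratio is $\exp\{rG_j-\psi_k(r)\}$ with $G_j=\frac12\log\frac B{1-B}$. Multiplying these ratios proves the lemma. ∎

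We apply the lemma to a whole transition. Include a uniform label $C$ in the seed. One product generates $X_0$ from component $C$, each query needs one product, and one more generates $C'$. The event $A=\{C'\ne C\}$ is thus decided at the stopping time $\tau=Q+2$.

Let $a_c(r)=\mathbb P_r(A\mid C=c)$, so that $\bar a=\mathbb P_0(A)$. If instead $C$ has the true weights, then $\mathbb P(C'=+)-w_+=w_-a_-(r)-w_+a_+(r)$. By (2), every $\varepsilon$-exact sampler satisfies the balance condition
$$|\kappa^ra_+(r)-a_-(r)|\le(1+\kappa^r)\,\varepsilon.\tag{5}$$
All the lower bounds in this section follow from Lemma 1 and (5).

### 3.2 Linear cost per crossing

**Theorem 1 (Expected cost).** *For every even $d$ and every $\kappa>1$, each $\varepsilon$-exact sampler satisfies*
$$\bar a\le\frac{\kappa+1}{(\sqrt\kappa-1)^2}\left\{\frac{2(\bar q+2)}d+\frac{\kappa-1}{2\sqrt\kappa}\,\varepsilon\right\}.$$

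Appendix A.1 contains the proof. For example, take $\kappa=4$. Every exact sampler then has an input with exact score on which
$$a(S)\le10\,(\mathbb EQ+2)/d.$$
By (4), a reversible exact sampler needs $\Omega(d)$ queries per transition to keep its gap bounded away from zero. The ideal diffusion-path kernel has such a gap at horizon $\log d$, by the mixture bound of Chen, Liu and Yang (2026).

Allowing a small bias does not avoid the cost. A sampler that crosses with constant probability using $o(d)$ queries must, on some input, move the target by a constant in total variation in a single step.

### 3.3 Samplers with a fixed budget

When the number of queries is capped, a sublinear budget is much more damaging.

**Theorem 2 (Exponential decay below linear cost).** *If $\log\kappa\le q+2\le d/8$, then*
$$a^*(q)\le2\exp\Big\{-\frac{d\log^2\kappa}{32(q+2)}\Big\}.$$
*If $\kappa$ is fixed, $q\to\infty$ and $q/d\to0$, then*
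$$\log a^*(q)=-(1+o(1))\,\frac{d\log^2\kappa}{16\,q}.$$

See Appendix A.2. With $\sqrt d$ queries per transition, for instance, the crossing probability is at most $e^{-\Omega(\sqrt d)}$.

To find the exact trade-off at non-vanishing crossing probability, we consider the *critical regime*
$$\kappa\to1,\qquad q\to\infty,\qquad \frac{d\log^2\kappa}{2q}\to\sigma^2\in(0,\infty).\tag{6}$$
Here $q=o(d)$, so the sampler sees a vanishing fraction of $S$. The two covariances remain statistically far apart, because $d\log^2\kappa\to\infty$.

**Theorem 3 (Critical crossing probability).** *In the regime (6),*
$$\limsup a^*(q)\le2\Phi(-\sigma/2).$$

In the proof, given in Appendix A.3, the record reduces to one Gaussian observation of $\log(w_+/w_-)$ with variance $\sigma^2$. The balance condition forces the distributions of this observation on crossings in the two directions to be translates of each other. Their common mass is then at most the overlap of two Gaussian densities.

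## 4 Optimality of MAD-Path and the 0.234 rule

We use MAD-Path with the denoising transitions of Ho et al. (2020). Fix a grid $1=\alpha_0>\dots>\alpha_J>0$, and put $\rho_j=\alpha_{j+1}/\alpha_j$ and $t_j=-\log\alpha_j$. The forward and backward kernels are
$$\overrightarrow p_j(\cdot\mid x)=\mathcal N\big(\sqrt{\rho_j}\,x,(1-\rho_j)I\big),\qquad \overleftarrow p_j(\cdot\mid y)=\mathcal N\big(\mu_j(y),(1-\rho_j)I\big),$$
where $\mu_j(y)=\{y+(1-\rho_j)\hat s_{t_{j+1}}(y)\}/\sqrt{\rho_j}$.

From the current state $x_0$, draw $x_1,\dots,x_J$ forward, set $y_J=x_J$, and draw $y_{J-1},\dots,y_0$ backward. Accept $y_0$ with probability
$$1\wedge\frac{\gamma(y_0)}{\gamma(x_0)}\prod_{j=0}^{J-1}\frac{\overleftarrow p_j(x_j\mid x_{j+1})\,\overrightarrow p_j(y_{j+1}\mid y_j)}{\overrightarrow p_j(x_{j+1}\mid x_j)\,\overleftarrow p_j(y_j\mid y_{j+1})}.\tag{7}$$
*Reflected MAD-Path* sets $y_J=-x_J$ and is otherwise the same. In both cases, exchanging the two paths is a volume-preserving involution, and (7) is its Metropolis–Hastings probability. Both samplers are therefore exact, and both use $2J+2$ queries.

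The *uniform grid* with $N$ steps is $\alpha_j=1-j/(N+1)$ for $0\le j\le N$.

**Theorem 4 (Crossing probability of MAD-Path).** *The following hold uniformly over $S\in\mathcal S_0$.*

1. *Fix $\kappa$ and an integer $L\ge1$. With $2Ld$ queries and the uniform grid, MAD-Path satisfies*
$$\liminf_{d\to\infty}a(S)\ge\tfrac12-C_\kappa L^{-1/2},$$
*where $C_\kappa$ depends only on $\kappa$.*
2. *In the regime (6), reflected MAD-Path on the uniform grid with $\lfloor q/2\rfloor-1$ steps satisfies $a(S)\to2\Phi(-\sigma/2)$. Consequently,*
$$a^*(q)\to2\Phi(-\sigma/2).$$
3. *In the regime (6) with $q/\log d\to\infty$, there is a grid on which MAD-Path uses at most $q$ queries and satisfies $\liminf a(S)\ge\Phi(-\sigma/2)$.*

We prove this in Appendix B.1. Part 1 and Theorem 1 show that a crossing costs $\Theta(d)$ queries at every fixed condition number. Part 2 shows that, in the critical regime, no integrator or acceptance rule with the same budget improves even the constant. The factor of two between parts 2 and 3 arises because an unreflected proposal returns to its own mode half of the time.

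We can now optimize over the algorithm and its budget together.

**Corollary 1 (The 0.234 rule over all exact samplers).** *Suppose that $\kappa\to1$ and $d\log^2\kappa\to\infty$. Let $c_*=\max_{\sigma>0}2\sigma^2\Phi(-\sigma/2)\approx1.326$, attained at $\sigma_*\approx2.38$. The least number of queries per crossing satisfies*
$$\inf_{q\ge1}\frac q{a^*(q)}\sim\frac{d\log^2\kappa}{2c_*}\approx0.377\,d\log^2\kappa.$$
*Reflected MAD-Path attains this asymptotic value. Every sequence of exact fixed-budget samplers that attains it has worst-case crossing probability tending to $2\Phi(-\sigma_*/2)\approx0.234$.*

The short proof is in Appendix B.2. In Roberts et al. (1997) and in Chen, Liu and Yang (2026), the value $0.234$ results from tuning a given algorithm. On the present targets it is determined by the information in the queries.

**Remark 2 (Random budgets).** For exact samplers with a random number of queries and $\bar q\to\infty$, Theorem 1 gives $\bar q/\bar a\ge(1-o(1))\,d\log^2\kappa/16$ as $\kappa\to1$. Early rejection, delayed rejection and Bernoulli factories can therefore improve on Corollary 1 by a factor of at most $8/c_*<6.1$.

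## 5 Scope of the lower bounds

### 5.1 Runs with memory

With two modes, an algorithm could spend $O(d)$ queries to learn $S$ and reuse it in later transitions. We now show that the cost recurs when there are many modes.

Let $M\ge2$ and $m\ge4$, and let $b$ be a smooth probability density supported in $[-1,1]$. For $S_c\in\mathcal S_{r_c}$, $1\le c\le M$, set
$$\gamma(u,z)=\sum_{c=1}^Mb(u-cm)\exp\Big\{-\tfrac12z^\top(I+\lambda S_c)^{-1}z\Big\}.$$
The weights are $w_c\propto\kappa^{r_c/2}$. Put $\hat s_0=0$ and define the remaining scores as follows.

- For $1/m\le\alpha<1$, use the score of the noised component whose center $\sqrt\alpha\,cm$ is nearest to $u$.
- For $\alpha<1/m$, use the score of the OU flow started from $M^{-1}\sum_cb(\cdot-cm)\otimes\mathcal N(0,I_d)$.

An *unbiased run* receives $X_0\sim p$, makes $Q$ queries in total, and returns a probability vector $\hat w$ with $\mathbb E\hat w=w$ on all these inputs. The mode frequencies of any fixed number of states with marginal law $p$ form such a vector, however the states were generated.

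**Theorem 5 (Cost per effective sample).** *Let $S_1,\dots,S_M$ be independent and uniform on $\mathcal S_0$. For every $m\ge4$, each unbiased run satisfies*
$$\Big(\mathbb E\sum_{c=1}^M\hat w_c^2\Big)^{-1}\le\frac{112\,(\mathbb EQ+1)/d+6\log^2\kappa}{(1-\kappa^{-1/2})^2}.$$
*Moreover, for fixed $d,\kappa,M$, the score error $\int_0^\infty\mathbb E_{p_t}\|\hat s_t-s_t\|^2\,dt$ tends to zero as $m\to\infty$, uniformly over these matrices.*

Appendix C gives the proof. The left side measures the effective number of modes visited, and is at least $n/2$ for $n\le M$ independent draws. Matching this with an unbiased run takes $\Omega(nd)$ queries once $n$ exceeds a constant depending on $\kappa$. An algorithm that may assume equal weights needs $n$ queries.

### 5.2 Related work

The closest results concern approximate sampling from scores alone. Xun and Price (2026) proved a lower bound of $\widetilde\Omega(\sqrt d)$. F. Chen et al. (2026) and Wang and Zhang (2026) matched it, and showed that the cost rises to order $d$ when score error may be amplified only by a constant. Wang and Zhang emphasize that this cost is paid even when all replies are exact, and our bounds share that feature. Their model has no density oracle, which is the resource a Metropolis correction uses, and their alternatives hide mass in exponentially many components. Our bounds allow exact density and gradient queries, hold for two Gaussians, and identify the leading constants.

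With a density oracle, Ge, Lee and Lu (2020) proved a nearly linear lower bound for estimating log-concave normalizing constants. A transition need not estimate any constant, so we work directly with flow balance. Ge, Lee and Risteski (2018) obtained exponential hardness for perturbed Gaussian mixtures by hiding a mode, whereas our locations are public. Woodard et al. (2009) proved torpid mixing specifically for tempering, and Zhang, Cooper and De Sa (2020) bounded the cost of exactness for minibatch Metropolis–Hastings.

Two ingredients of our proofs have clear antecedents. The use of rotation invariance to neutralize adaptive queries follows Wimmer et al. (2014) and Braverman et al. (2020). The limiting problem in Theorem 3 is that of the penalty method of Ceperley and Dewing (1999), whose acceptance probability at equal weights is $2\Phi(-\sigma/2)$. They start from a given Gaussian estimate of the log ratio, while we show that every query strategy reduces to one.

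Several recent methods seek cheaper corrections of diffusion samplers. They include flow perturbation (Peng and Gao, 2024, 2026), variance tuning (Zhang, Midgley and Hernández-Lobato, 2025), and noisy log-Jacobians with a penalty (Grenioux and Noble, 2026). Our bounds apply to any exact transition built from them, and we use flow perturbation to attain the exponent in Theorem 2. Hill (2026) tests a Metropolis-corrected diffusion on a Gaussian mixture with opposed covariances, similar to (1). Oberdörster (2026) studies the mixing of the ideal and adjusted diffusion-path kernels.

## 6 Discussion

For multimodal targets, invariance under an arbitrary score has a worst-case cost linear in the dimension, whatever the integrator. Our results leave room for faster exact samplers on unimodal or product targets. They also treat the score as a black box, so they do not apply to architectures whose Jacobian determinants are available by construction. Nor do they cover adaptive schemes that are correct only asymptotically, except through the bias term of Theorem 1.

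Two constants remain undetermined. For random budgets and $\kappa\to1$, the optimal number of queries per crossing lies between $1/16$ and about $0.377$ times $d\log^2\kappa$. For fixed $\kappa$ and $q$ proportional to $d$, a sampler sees a positive fraction of the hidden matrix, and we know the optimal cost only up to a constant factor.

## Appendix A. Proofs for Section 3

The product formula for the gamma function gives
$$e^{-\psi_k(r)}=\prod_{i\ge0}\Big(1-\frac{r^2}{(k+2i)^2}\Big).$$
For $k\ge2$, we have $\frac1{2k}\le\sum_{i\ge0}(k+2i)^{-2}\le\frac1{2(k-1)}$. Hence, for real $|r|<k$,
$$\frac{r^2}{2k}\le\psi_k(r)\le\frac{r^2}{2(k-1)(1-r^2/k^2)},\qquad e^{-\psi_k(1)}\ge1-\frac1k,\qquad \psi_k''(0)\le\frac1{k-1}.\tag{8}$$

### A.1 Proof of Theorem 1

Consider two experiments in which $C$ is uniform. Under $\mathbb P_{\rm hv}$ we take $r=C$, so the sampler starts in the heavier mode. Under $\mathbb P_{\rm lt}$ we take $r=-C$. Their crossing probabilities are
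$$h=\tfrac12\{a_+(1)+a_-(-1)\},\qquad l=\tfrac12\{a_-(1)+a_+(-1)\}.$$
Applying (5) with $r=\pm1$ gives $|\kappa h-l|\le(1+\kappa)\varepsilon$.

On $\{\tau\le D-1\}$, the two stopped records have densities $\exp\{\pm CH_\tau-\Psi_\tau(1)\}$ with respect to $\mathbb P_0$. By (8), the geometric mean of these densities is
$$e^{-\Psi_\tau(1)}\ge\prod_{k=D-\tau+1}^D\Big(1-\frac1k\Big)=1-\frac\tau D.$$
The last expression is nonpositive when $\tau\ge D$. For $E=A$ and $E=A^c$, the Cauchy–Schwarz inequality therefore gives
$$\sqrt{\mathbb P_{\rm hv}(E)\,\mathbb P_{\rm lt}(E)}\ge\mathbb P_0(E)-\delta_E,\qquad \delta_E=\mathbb E_0[\tau\mathbf 1_E]/D.$$

Take $E=A^c$. Since $\sqrt{(1-h)(1-l)}\le1-(h+l)/2$, we obtain
$$(h+l)/2\le\bar a+\delta_{A^c}.$$
Now take $E=A$, and put $\theta=2\sqrt\kappa/(1+\kappa)<1$. Then
$$\bar a-\delta_A\le\sqrt{hl}\le\frac{\kappa h+l}{2\sqrt\kappa}=\theta\,\frac{h+l}2+\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac{\kappa h-l}{1+\kappa}.$$
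Combining the two inequalities yields
$$(1-\theta)\,\bar a\le\delta_A+\delta_{A^c}+\frac{\kappa-1}{2\sqrt\kappa}\,\varepsilon.$$
Finally, $\delta_A+\delta_{A^c}=2(\bar q+2)/d$ and $1-\theta=(\sqrt\kappa-1)^2/(\kappa+1)$. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** Put $n=q+2$, and let $0\le r\le D-n$ be an integer. By (5), $a_+(r)\le\kappa^{-r}$ and $\bar a=a_+(0)$. The likelihood ratio $L=e^{rH_n-\Psi_n(r)}$ is independent of $C$ under $\mathbb P_0$ and satisfies $\mathbb E_0L^{-1}=e^{2\Psi_n(r)}$. By Cauchy–Schwarz,
$$\bar a\le a_+(r)^{1/2}\,(\mathbb E_0L^{-1})^{1/2}\le\exp\{-\tfrac r2\log\kappa+\Psi_n(r)\}.\tag{9}$$

If $n,r\le d/8$, then (8) gives $\Psi_n(r)\le2nr^2/d$. Choose $r=\lfloor r_*\rfloor$ with $r_*=d\log\kappa/(8n)\le d/8$. The exponent in (9) is at most
$$-\frac{d\log^2\kappa}{32n}+\frac{2n}d(r-r_*)^2\le-\frac{d\log^2\kappa}{32n}+\frac14.$$
This proves the first claim.

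For the second, choose $r=\lfloor d\log\kappa/(4n)\rfloor$. Then $r\to\infty$ and $r=o(d)$, so (8) gives $\Psi_n(r)\sim nr^2/d$. The exponent in (9) is $-(1+o(1))\,d\log^2\kappa/(16q)$.

**A matching sampler.** Let $\widehat S(z)$ be the vector computed from one query as in Remark 1, with value zero if the computation divides by zero. This defines a measurable map for every input, and it equals $Sz$ on the inputs (1). Put $N=q-3$, $\delta=(\log\kappa)/N$, and
$$T_c(z)=\cosh(\delta/2)\,z-c\sinh(\delta/2)\,\widehat S(z).$$
From $x=(u,z_0)$, with $c=\operatorname{sign}u$, draw $z_{j+1}=T_c(z_j)+\eta\xi_j$ for $0\le j<N$. Here $\eta>0$ and the $\xi_j$ are independent standard Gaussian vectors. Apply the Metropolis–Hastings test for the involution
$$(u,z_0,\dots,z_N)\mapsto(-u,z_N,\dots,z_0).$$
This sampler is exact. It uses $N+1$ score queries and two density queries.

Let $S\in\mathcal S_0$. Then $T_c=e^{-c\delta S/2}=T_{-c}^{-1}$, and the acceptance ratio is
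$$\frac{\gamma(-u,z_N)}{\gamma(u,z_0)}\,e^\Lambda,\qquad \Lambda=\frac12\sum_{j<N}\xi_j^\top(I-e^{c\delta S})\xi_j.$$
The law of $\Lambda$ does not depend on $x$. As $\eta\to0$, the proposal tends to $y=(-u,\kappa^{-cS/2}z_0)$, which satisfies $\gamma_{-c,1}(y)=\gamma_{c,1}(x)$.

If $c$ were replaced by the true label $C$, then $y$ would have law $p$, and $c=C$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, both $\gamma_{c,1}(x)/\gamma(x)$ and $\gamma_{-c,1}(y)/\gamma(y)$ are at least $1/2$. On this event $\gamma(y)/\gamma(x)\ge1/2$ as well. For large $d$ and sufficiently small $\eta$, it follows that
$$a(S)\ge\tfrac19\,\mathbb E[1\wedge e^\Lambda].$$
By rotation equivariance, the same $\eta$ works for all $S\in\mathcal S_0$.

Put $\sigma_N^2=d\log^2\kappa/(2N)$. A Gaussian integral gives
$$\mathbb Ee^{\Lambda/2}=\cosh(\delta/2)^{-Nd/2}\ge e^{-\sigma_N^2/8}.$$
Under the law tilted by $e^{\Lambda/2}$, the variable $\Lambda$ is distributed as $-\sum_j\xi_j^\top\tanh(c\delta S/2)\xi_j$. This has mean zero and variance $2Nd\tanh^2(\delta/2)\le\sigma_N^2$. By Jensen's inequality,
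$$\mathbb E[1\wedge e^\Lambda]=\mathbb E\big[e^{\Lambda/2}e^{-|\Lambda|/2}\big]\ge\exp\{-\sigma_N^2/8-\sigma_N/2\}.$$
Since $\sigma_N\to\infty$, this matches the upper bound. ∎

### A.3 Proof of Theorem 3

Take any sequence of exact samplers with budgets $q$, and pass to a subsequence along which $\bar a$ tends to its limit superior. Put $n=q+2$, $h=\sqrt{2n/d}$ and $Y=H_n/h$. By (6), $h\to0$ and $(\log\kappa)/h\to\sigma$.

For each real $\theta$, (8) gives
$$\log\mathbb E_0e^{\theta Y}=\Psi_n(\theta/h)\to\theta^2/2.$$
Hence $Y\Rightarrow\mathcal N(0,1)$, and each exponential moment of $Y$ is eventually bounded.

Define the subprobability measures $\pi_c(\cdot)=\mathbb P_0(Y\in\cdot\,,A\mid C=c)$. Each has mass $\bar a$. Each is dominated by the law of $Y$, because $Y$ is independent of $C$. Along a further subsequence, they converge weakly to measures $\pi_c^\infty\le\mathcal N(0,1)$.

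Fix $\theta\in\mathbb R$ and choose integers $r$ with $rh\to\theta$. Then $r=o(d)$ and $\kappa^r\to e^{\theta\sigma}$. Lemma 1 and (5) give
$$\kappa^r\int e^{rhy}\,\pi_+(dy)=\int e^{rhy}\,\pi_-(dy).$$
The exponential moment bounds allow us to pass to the limit:
$$\int e^{\theta(y+\sigma)}\,\pi_+^\infty(dy)=\int e^{\theta y}\,\pi_-^\infty(dy)\qquad\text{for all }\theta\in\mathbb R.$$
By uniqueness of Laplace transforms, $\pi_-^\infty$ is the translate of $\pi_+^\infty$ by $\sigma$. It is therefore dominated by both $\mathcal N(0,1)$ and $\mathcal N(\sigma,1)$. Its mass, which equals $\lim\bar a$, is at most their overlap $2\Phi(-\sigma/2)$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

By rotation equivariance, $a(S)$ is the same for all $S\in\mathcal S_0$. Fix one such matrix.

Let $\mathsf R$ exchange the two paths, and let $E$ be the event that $x_0$ and $y_0$ have first coordinates of opposite sign. For a law $\Pi$ on pairs of paths, put
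$$\mathcal A(\Pi)=(\Pi\wedge\mathsf R\Pi)(E).$$
If $\Pi$ is the law generated by the sampler, then $a(S)=\mathcal A(\Pi)+o(1)$. For any two laws,
$$|\mathcal A(\Pi)-\mathcal A(\Pi')|\le2\,\mathrm{TV}(\Pi,\Pi').\tag{10}$$

Let $\operatorname{mmse}(s)$ be the least mean squared error in estimating a uniform sign $C$ from $\sqrt s\,C+Z$, where $Z\sim\mathcal N(0,1)$. It is decreasing, and
$$\operatorname{mmse}(s)\le2e^{-s/2},\qquad \int_0^\infty\operatorname{mmse}(s)\,ds=2\log2.\tag{11}$$
The first bound uses the sign of the observation as an estimator. The second follows from the identity $\frac d{ds}I(C;\sqrt s\,C+Z)=\frac12\operatorname{mmse}(s)$ of Guo et al. (2005), where $I$ denotes mutual information.

Along the forward path, $I(C;x_i)\to\log2$ whenever $\alpha_id\to\infty$. Also, $\mathbb E\|x_i\|^2\le2d+1$, so comparison with a centered Gaussian gives, for $i<k$,
$$I(C;x_k)\le I(x_i;x_k)\le\frac{(2d+1)\,\alpha_k}{2(\alpha_i-\alpha_k)}.\tag{12}$$
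We use Lemmas 2 and 3, stated and proved below, with their notation.

**Part 1.** Here $J=Ld-1$, and the values $\alpha_{j+1}d$ are $i/L$ for $1\le i\le J$. By (11) and (13),
$$\frac12\sum_j\mathbb EU_j\le\log2+\frac Kd\sum_{i\ge1}\frac i{L^2}e^{-i/(2L)}\le\log2+\frac{4K}d.$$
By (12), $I(C;x_J)\le1/L+o(1)$. Thus (14) gives $\mathrm{KL}_{0,J}\le C'_\kappa/L+o(1)$.

Let $\Pi^1$ be the law obtained with exact backward conditionals. Pinsker's inequality gives $\mathrm{TV}(\Pi,\Pi^1)\le(\mathrm{KL}_{0,J}/2)^{1/2}$. The law $\Pi^1$ is invariant under $\mathsf R$, and under it the labels of the two endpoints are conditionally independent and identically distributed given $x_J$. Hence, using Pinsker's inequality again,
$$\mathcal A(\Pi^1)=\tfrac12-\tfrac12\mathbb E\big[\mathbb E[C\mid x_J]^2\big]+o(1)\ge\tfrac12-I(C;x_J)-o(1).$$
Now (10) proves part 1.

**Part 2.** Here $J=N\sim q/2$. Since $\log\kappa\sim2\lambda$, we have $\lambda^2d/N\to\sigma^2$, so Lemma 3 applies.

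Define $\Pi_c^\circ$ by drawing $x_N\sim\nu_c$ and setting $y_N=-x_N$, which has law $\nu_{-c}$. Complete the two paths independently, using $\mathbb F_c(\cdot\mid x_N)$ and $\mathbb B_{-c}(\cdot\mid y_N)$. By Lemma 3(b) and (c),
$$\mathrm{TV}\big(\Pi,\tfrac12\Pi_+^\circ+\tfrac12\Pi_-^\circ\big)\to0.$$
Under $\Pi_c^\circ$, the first coordinates of $x_0$ and $y_0$ have laws $\mathcal N(c\sqrt d,1)$ and $\mathcal N(-c\sqrt d,1)$. Thus $\Pi_c^\circ(E)\to1$. Moreover,
$$\frac{d\,\mathsf R\Pi_{-c}^\circ}{d\,\Pi_c^\circ}=\frac{W_c(x)}{W_{-c}(y)}.$$
By Lemma 3(a), the numerator and denominator are independent under $\Pi_c^\circ$, and the logarithm of their ratio converges to $\Lambda\sim\mathcal N(-\sigma^2/2,\sigma^2)$. Therefore
$$\mathcal A(\Pi)\ge\frac12\sum_c(\Pi_c^\circ\wedge\mathsf R\Pi_{-c}^\circ)(E)-o(1)\longrightarrow\mathbb E[1\wedge e^\Lambda]=2\Phi(-\sigma/2).$$
Theorem 3 supplies the reverse inequality.

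**Part 3.** Put $\delta=(\log d/q)^{1/2}\to0$ and $n=\lceil2\log d/\log(1+\delta)\rceil=o(q)$. Take the uniform grid with $N=\lfloor q/2\rfloor-1-n$ steps, and extend it by $\alpha_{N+i}=\alpha_N(1+\delta)^{-i}$ for $1\le i\le n$. Thus $J=N+n$ and $\alpha_J\le\alpha_N/d^2$. By (12), $I(x_N;x_J)\to0$.

For $j\ge N$, monotonicity gives
$$\Delta_jd\,\operatorname{mmse}(\alpha_{j+1}d)\le(1+\delta)\int_{\alpha_{j+1}d/(1+\delta)}^{\alpha_{j+1}d}\operatorname{mmse}(s)\,ds,$$
and these intervals do not overlap. Since $\alpha_Nd\to\infty$ and $d\lambda^2\alpha_N^2\to0$, Lemma 2 yields
$$\mathrm{KL}_{N,J}\le o(1)+(1+\delta)(1+K\alpha_N)\log2-\log2\to0.$$

We may therefore replace the backward kernels above level $N$ by exact conditionals. The joint law of the two path segments at levels $N,\dots,J$ is then invariant under $\mathsf R$. The density ratio defining $\mathcal A$ consequently depends only on levels $0,\dots,N$, and we may discard the other levels.

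After this replacement, $I(x_N;y_N)\le I(x_N;x_J)\to0$. By Pinsker's inequality and Lemma 3(b), the remaining law is within $o(1)$ in total variation of $\frac14\sum_{c,c'}\mathbb F_c\otimes\mathbb B_{c'}$. As in part 2, each of the two terms with $c'=-c$ contributes at least $\frac14\cdot2\Phi(-\sigma/2)-o(1)$ to $\mathcal A$. ∎

For the two lemmas, write $\Delta_j=\alpha_j-\alpha_{j+1}$ and $K=\lambda^2/(1-\lambda^2)^2$. Let $\mu_{j,c}$ be the backward mean computed from the score of component $c$, and put
$$U_j=\frac{\|\mu_j(x_{j+1})-\mu_{j,C}(x_{j+1})\|^2}{1-\rho_j}.$$
Let $\mathrm{KL}_{i,k}$ be the Kullback–Leibler divergence of the forward law of $(x_i,\dots,x_k)$ from the law of the backward chain started from $p_{t_k}$.

**Lemma 2 (Error of a path segment).** *For every grid, under the forward law,*
$$\mathbb EU_j\le(1+K\alpha_{j+1})\,\Delta_jd\,\operatorname{mmse}(\alpha_{j+1}d),\tag{13}$$
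$$\mathrm{KL}_{i,k}\le\frac{d\lambda^2}{4(1-\lambda)^3}\sum_{j=i}^{k-1}\Delta_j^2+\frac12\sum_{j=i}^{k-1}\mathbb EU_j-I(C;x_i)+I(C;x_k).\tag{14}$$

*Proof.* Work at $x=x_{j+1}=(u,z)$ and $\alpha=\alpha_{j+1}$. By (3),
$$U_j=\frac{\Delta_j}\alpha\,(C-\mathbb E[C\mid x])^2\,\|v\|^2.$$
Since $v$ is a function of $x$, replacing $\mathbb E[C\mid x]$ by $\mathbb E[C\mid u]$ can only increase the expectation. Given $C$, the variables $u$ and $z$ are independent, and $\|z\|^2$ has mean $d$. Hence $\mathbb E[\|v\|^2\mid C,u]\le\alpha d(1+K\alpha)$, which proves (13).

Given $x_{j+1}$ and $C=c$, the state $x_j$ is Gaussian with mean $\mu_{j,c}(x_{j+1})$. Its covariance divided by $1-\rho_j$ has eigenvalue $1$ in the $u$ direction. Its other eigenvalues are $1+e_j^+$ and $1+e_j^-$, each with multiplicity $D$, where
$$e_j^\pm=\frac{\pm\lambda\Delta_j}{1\pm\lambda\alpha_{j+1}}.\tag{15}$$
The divergence of this Gaussian from $\overleftarrow p_j(\cdot\mid x_{j+1})$ is
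$$\frac D2\sum_\pm\{e_j^\pm-\log(1+e_j^\pm)\}+\frac12U_j.$$
Because $|e_j^\pm|\le\lambda\Delta_j/(1-\lambda)$ and $1+e_j^\pm\ge1-\lambda$, the first term is at most $d\lambda^2\Delta_j^2/\{4(1-\lambda)^3\}$.

Removing the conditioning on $C$ decreases the expected divergence by exactly
$$I(C;x_j\mid x_{j+1})=I(C;x_j)-I(C;x_{j+1}).$$
Summing over $j$ with the chain rule gives (14). ∎

On the uniform grid with $N$ steps, let $\mathbb F_c$ be the forward path law given $C=c$. Let $\mathbb B_c$ be the law of the backward chain with means $\mu_{j,c}$, started from component $c$ of $p_{t_N}$. Put $W_c=d\mathbb B_c/d\mathbb F_c$.

**Lemma 3 (Paths within one mode).** *Suppose that $\lambda\to0$, $N\to\infty$ and $\lambda^2d/N\to\sigma^2\in(0,\infty)$.*

*(a) Under both $\mathbb F_c$ and $\mathbb B_c$, the variable $\log W_c$ is independent of the state at level $N$. It converges in law to $\mathcal N(-\sigma^2/4,\sigma^2/2)$ under $\mathbb F_c$ and to $\mathcal N(\sigma^2/4,\sigma^2/2)$ under $\mathbb B_c$.*

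*(b) The backward chain with the actual means $\mu_j$, started from component $c$ of $p_{t_N}$, is within $o(1)$ of $\mathbb B_c$ in total variation.*

*(c) Component $c$ of $p_{t_N}$ is within $o(1)$ of $\nu_c=\mathcal N(c\sqrt{\alpha_Nd},1)\otimes\mathcal N(0,I_d)$ in total variation.*

*Proof.* (a) List the $Nd$ numbers in (15), with multiplicity, as $e_1,\dots,e_{Nd}$. Then $\max_i|e_i|\to0$ and $\sum_ie_i^2\to\sigma^2$. The standardized backward innovations $\xi_i$ are independent standard normals, independent of the state at level $N$. In terms of them,
$$\log W_c=\begin{cases}\frac12\sum_i\{\log(1+e_i)-e_i\xi_i^2\}&\text{under }\mathbb F_c,\\[3pt]\frac12\sum_i\{\log(1+e_i)-\frac{e_i}{1+e_i}\xi_i^2\}&\text{under }\mathbb B_c.\end{cases}$$
Taylor expansion and Lyapunov's central limit theorem give the two limits.

(b) Put $\eta=d/(N+1)\to\infty$. By (11) and (13),
$$\sum_j\mathbb EU_j\le2(1+K)\,\eta\sum_{i\ge1}e^{-i\eta/2}\to0.$$
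Thus $\sum_jU_j\to0$ in $\mathbb F_c$-probability. For every event $G$ and every $w>0$, we have $\mathbb B_c(G)\le w\,\mathbb F_c(G)+\mathbb B_c(W_c>w)$. By (a), the convergence therefore also holds in $\mathbb B_c$-probability.

Under $\mathbb B_c$, the log density of the actual backward chain is $\mathcal M-\frac12\sum_jU_j$, where $\mathcal M$ is the terminal value of a martingale with predictable quadratic variation $\sum_jU_j$. Stopping before this variation exceeds $\zeta^3$ gives, for each $\zeta>0$,
$$\mathbb B_c(|\mathcal M|>\zeta)\le\zeta+\mathbb B_c\Big(\sum_jU_j>\zeta^3\Big).$$
The density therefore tends to one in probability. It has mean one, so it also converges in $L^1$.

(c) The Kullback–Leibler divergence is $-\frac d4\log(1-\alpha_N^2\lambda^2)=O(1/N)$. ∎

### B.2 Proof of Corollary 1

For any sequence of budgets $q\ge1$, put $\sigma_d^2=d\log^2\kappa/(2q)$. Then
$$\frac{a^*(q)}q=\frac{2\sigma_d^2\,a^*(q)}{d\log^2\kappa}.$$
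Pass to a subsequence on which $\sigma_d\to\sigma\in[0,\infty]$.

If $\sigma=0$, then $\sigma_d^2a^*(q)\to0$. If $\sigma=\infty$, then $q=o(d)$, and Theorem 2 gives $a^*(q)\le2e^{-\sigma_d^2/48}$, so the same limit holds. Otherwise $q\to\infty$, and Theorem 4 gives
$$\sigma_d^2a^*(q)\to2\sigma^2\Phi(-\sigma/2),$$
with the limit attained by reflected MAD-Path.

This function of $\sigma$ is strictly log-concave, so $\sigma_*$ is its only maximizer. An asymptotically optimal sequence must therefore have $\sigma_d\to\sigma_*$, and its worst-case crossing probability tends to $c_*/\sigma_*^2=2\Phi(-\sigma_*/2)$. ∎

## Appendix C. Proof of Theorem 5

**The lower bound.** Generating $X_0$, or answering a query, needs at most one product with one matrix $S_c$. Let $\tau_c$ count the products with $S_c$, so that $\sum_c\tau_c\le Q+1$.

Fix $c$, and consider the alternative in which $S_c$ is uniform on $\mathcal S_{-1}$ and the other matrices keep their laws. With $\eta=\kappa^{-1/2}$, the weight of mode $c$ decreases by
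$$\frac1M-\frac\eta{M-1+\eta}\ge\frac{1-\eta}{2M}.$$

Apply Lemma 1 conditionally on the initial label $C$ and the other matrices. Stop the record after $\tau=\min\{\tau_c,\lfloor D/2\rfloor\}$ products. The likelihood ratio $L_c$ of the alternative satisfies
$$\log L_c=\ell(C)-H_\tau-\Psi_\tau(1),$$
where $\ell$ is the log ratio of the label probabilities. We have $|\ell(c)|\le\frac12\log\kappa$, and $|\ell(c')|\le\log\kappa/\{2(M-1)\}$ for $c'\ne c$. Hence
$$\mathbb E\,\ell(C)^2\le\frac{\log^2\kappa}{2M}.$$
By (8) and Wald's identity, $\mathbb EH_\tau^2\le2\mathbb E\tau_c/D$. Also by (8), $0\le\Psi_\tau(1)\le2\tau/D\le1$, so $\mathbb E\Psi_\tau(1)^2\le2\mathbb E\tau_c/D$.

Put $R_c=(1-L_c\mathbf 1\{\tau_c\le D/2\})_+$. Markov's inequality and the bound $(1-L)_+\le|\log L|$ give
$$\mathbb ER_c^2\le\frac{2\mathbb E\tau_c}D+3\Big(\frac{\log^2\kappa}{2M}+\frac{4\mathbb E\tau_c}D\Big)=\frac{28\,\mathbb E\tau_c}d+\frac{3\log^2\kappa}{2M}.$$

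Because $\hat w_c\ge0$, its mean under the alternative is at least $\mathbb E[\hat w_cL_c\mathbf 1\{\tau_c\le D/2\}]$. Unbiasedness under both laws therefore implies
$$\frac{1-\eta}{2M}\le\mathbb E[\hat w_cR_c].$$
Summing over $c$ and applying Cauchy–Schwarz, we obtain
$$\frac{(1-\eta)^2}4\le\Big(\mathbb E\sum_c\hat w_c^2\Big)\Big(\frac{28(\mathbb EQ+1)}d+\frac32\log^2\kappa\Big),$$
which is the stated inequality.

**The score error.** First let $\alpha\ge1/m$, and put $y=\alpha/(1-\alpha)$. The true score is the conditional mean of the score of component $C$. By Jensen's inequality, it suffices to bound the mean squared difference between $\hat s_t$ and this component score.

The difference vanishes unless the nearest center has the wrong label. Given $C$, that event is independent of $z$ and has probability at most $e^{-ym^2/32}$. By Tweedie's formula, the $u$ coordinates of two component scores differ by at most $\sqrt\alpha\,Mm/(1-\alpha)$. Their $z$ coordinates differ by at most $2\|z\|/(1-\lambda)$. Since $|dt|=d\alpha/\alpha$ and $dy=d\alpha/(1-\alpha)^2$, these times contribute at most
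$$\Big(32M^2+\frac{4d\log m}{(1-\lambda)^2}\Big)e^{-m/32}.$$

For $\alpha<1/m$, the field $\hat s_t$ is the score of another OU flow $\tilde p_t$. The relative de Bruijn identity states that
$$\frac d{dt}\mathrm{KL}(p_t\,\|\,\tilde p_t)=-\frac12\mathbb E_{p_t}\|s_t-\hat s_t\|^2.$$
By joint convexity of the divergence, these times contribute at most
$$2\,\mathrm{KL}(p_{\log m}\,\|\,\tilde p_{\log m})\le-\frac d2\log\Big(1-\frac{\lambda^2}{m^2}\Big).$$
Both contributions vanish as $m\to\infty$. ∎

## References

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M., and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 19:1501–1534.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In *Conference on Learning Theory*.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 110:9812–9820.

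Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

Chen, H., Liu, S., and Yang, J. (2026). Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.

Ge, R., Lee, H., and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *Symposium on Theory of Computing*.

Ge, R., Lee, H., and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

Grenioux, L. and Noble, M. (2026). Diffusion-based annealed Boltzmann generators: benefits, pitfalls and hopes. arXiv:2601.21026.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282.

Hill, M. (2026). Exact global MCMC with denoising diffusion. arXiv:2609.00279.

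Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. In *Advances in Neural Information Processing Systems*.

Neal, R. M. (1996). Sampling from multimodal distributions using tempered transitions. *Statistics and Computing*, 6:353–366.

Oberdörster, S. (2026). Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338.

Peng, X. and Gao, A. (2024). Flow perturbation to accelerate unbiased sampling of Boltzmann distribution. arXiv:2407.10666.

Peng, X. and Gao, A. (2026). Flow Perturbation++: multi-step unbiased Jacobian estimation for high-dimensional Boltzmann sampling. arXiv:2601.21177.

Roberts, G. O., Gelman, A., and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability*, 7:110–120.

Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

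Wimmer, K., Wu, Y., and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112.

Woodard, D., Schmidler, S., and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 14:780–804.

Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

Zhang, F., Midgley, L. I., and Hernández-Lobato, J. M. (2025). Efficient and unbiased sampling from Boltzmann distributions via variance-tuned diffusion models. arXiv:2505.21005.

Zhang, R., Cooper, A. F., and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. In *Advances in Neural Information Processing Systems*.
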